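# When Are Independent Set Inequalities Sharp? A Three-Value Criterion for Pairwise Rules on an Ordered Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

A support restriction on potential responses implies one testable inequality for each maximal independent set (MIS) of its potential response graph. Kaido and Ponomarev (2025) show that these inequalities are sharp under a regularity condition, which is not necessary in general. We study *rules*: restrictions on finitely many responses that apply in the same way across the values of an ordered instrument and allow a response to stay unchanged between neighboring values. For a rule, the MIS inequalities are sharp for every number of instrument values if and only if the rule is always regular. This happens if and only if the rule is determined by pairs of values and its graph for three values has no odd hole. For a pairwise rule, one polynomial-time check therefore settles sharpness for all instruments with at least three values. In instrumental variable models with an excluded outcome, monotonicity with respect to a partial order on treatments is the only selection rule whose inequalities are always sharp. With infinitely many outcome values, it is also the only one for which comparing a bounded number of instrument values suffices.

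## 1 Introduction

Assumptions such as monotonicity and exclusion give instrumental variable (IV) estimates their causal meaning. They constrain responses that are never observed together, and yet data can refute them. Kaido and Ponomarev (2025, KP below) offer a general way to do so. Join two events "$R=r$ when $Z=z$" by an edge if some admissible latent type produces both. Then every maximal independent set $I$ of the resulting graph gives

$$
\sum_{(r,z)\in I}P(R=r\mid Z=z)\le 1. \tag{1.1}
$$

KP prove that these inequalities are sharp if the restriction is *regular*, which means that its graph is perfect and every clique extends to a latent type.

Two questions remain. First, regularity is only sufficient, so a researcher whose graph is imperfect does not learn whether (1.1) misses anything. Second, most assumptions are stated for any number of doses, subsidy levels or judges. KP's computational check applies to one such number at a time, and their analytical conditions cover special structures.

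In this paper, we answer both questions for assumptions that impose one rule across an ordered instrument, with finitely many responses. A rule must survive the deletion of an instrument value, and it must allow a unit to respond identically at two neighboring values. It is *pairwise* if it only specifies which response may follow which.

Our first main result (Theorem 1) says that a rule has sharp MIS inequalities for every number $K$ of instrument values exactly when it is regular for every $K$. This holds exactly when the rule is pairwise and its graph for $K=3$ has no odd hole. Pairwise rules thus obey a dichotomy. Either the inequalities are sharp for every $K$, or they fail to be sharp for every $K\ge3$, and a missing inequality involves only three values. For symmetric pairwise rules, which describe unordered instruments, the criterion becomes chordality of the graph of allowed substitutions.

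Our second main result (Theorem 2) concerns a treatment selection rule combined with an excluded outcome. The inequalities are always sharp if and only if selection is monotone with respect to a partial order on treatments. If the outcome has infinitely many possible values, every other selection rule also defeats every test that compares a bounded number of instrument values.

The main work is to pass from three instrument values to arbitrarily many. An odd hole can use many values, and moving its vertices to three values can create or destroy edges. We show that a shortest counterexample can instead be spread out, with every vertex at its own value. In that position it can be analyzed and folded onto three values.

**Related Literature** The closest work is KP. Their sufficiency theorem rests on the polyhedral description of perfect graphs (Lovász, 1972; Chvátal, 1975). Acín, Fritz, Leverrier and Sainz (2015, Section 7.7) prove an analogous theorem for contextuality scenarios and note that its converse can fail.

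Sharp tests under monotone selection are due to Kitagawa (2015), Kwon and Roth (2024) and KP. Pearl (1995), Bonet (2001) and Kédagni and Mourifié (2020) study exclusion alone, and Bonet shows that Pearl's inequalities are insufficient with three instrument values. Among recent papers, Miranda (2026) treats general selection restrictions, with sharpness for binary instruments. Boushehrian et al. (2026) bound the number of sharp IV inequalities from below. Koch and Imai (2026) give sharp implications for restrictions that identify the latent distribution. These papers do not classify the rules for which (1.1) is sharp.

Three other classifications are similar in spirit. Vorob'ev (1962) determines when consistent marginals always extend. Fill and Machida (2001) study when stochastic monotonicity has a monotone realization. Takhanov (2010) classifies minimum cost homomorphism problems and solves the tractable ones through perfect graphs. In his setting, constraints may be placed on arbitrary tuples of variables. Here one constraint is placed on all ordered pairs, and the answer differs: for example, every partial order passes our criterion.

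We use the strong perfect graph theorem of Chudnovsky et al. (2006). Our obstruction is a directed relative of the separator condition for chordal graphs of Lekkerkerker and Boland (1962). One construction in Appendix B is a parity argument in the style of Tseitin (1968).

**Notation** For a vector $b$ indexed by vertices, $b(V)=\sum_{x\in V}b_x$. A *hole* is an induced cycle with at least four vertices, and an *antihole* is the complement of one.

**Outline** Section 2 gives the setup, Section 3 the main theorem, and Section 4 its extensions. Section 5 discusses computation, and Section 6 concludes. Proofs are in the appendices.

## 2 Basic Setup and Motivating Examples

The input $Z$ takes each of the values $z_1<\dots<z_K$ with positive probability. The response takes values in a finite set $\mathcal R$. A unit has potential responses $R^*=(R(z_1),\dots,R(z_K))$, and we observe $R=R(Z)$.

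**Assumption 1 (Exogeneity).** $R^*\perp Z$.

**Definition 1 (Rule).** A *rule* is a sequence of sets $\mathcal R^*_K\subseteq\mathcal R^K$, $K\ge1$, with $\mathcal R^*_1=\mathcal R$. Their elements are called *types*. We require that deleting an entry of a type, or repeating an entry next to itself, gives a type.

**Assumption 2 (Support Restriction).** $R^*\in\mathcal R^*_K$ almost surely, for a known rule.

Write $a\to b$ if $(a,b)\in\mathcal R_2^*$. This relation is reflexive. The rule is *pairwise* if

$$
\mathcal R^*_K=\{(r_1,\dots,r_K): r_i\to r_j\text{ for all } i<j\}\qquad\text{for every }K.
$$

Every reflexive relation defines a pairwise rule.

**Example 1 (Monotonicity).** Let $\to$ be a partial order. This covers monotone treatment response and ordered treatment selection.

**Example 2 (Bounded Effects).** For integer responses, let $a\to b$ mean $0\le b-a\le1$. This is the monotonic incremental effect assumption studied by Koch and Imai (2026), among others. The relation is not transitive.

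**Example 3 (Substitution).** Let $\to$ be symmetric. Each unit then moves freely within a set of mutually substitutable responses, and the order of the inputs plays no role.

**Example 4 (Instrumental Variables).** Take any rule for the treatments $D(z)$, and let $R(z)=(Y(D(z)),D(z))$. Exclusion requires equal outcomes whenever the treatments are equal. The result is again a rule.

Rules need not be pairwise. For instance, one may assume that a binary treatment switches at most twice as the instrument increases.

### 2.1 Graphs and related objects

The *potential response graph* $G_K$ has vertex set $\mathcal R\times\{1,\dots,K\}$. We call $k$ the *level* of the vertex $(r,k)$. Two vertices are adjacent if some type contains both. By Definition 1, this means

$$
(a,i)\text{ and }(b,j)\text{ are adjacent}\iff a\to b\qquad(i<j),
$$

and vertices at the same level are not adjacent.

Let $\beta_{(r,k)}=P(R=r\mid Z=z_k)$. The data are *compatible* with the rule if $\beta$ is a mixture of indicator vectors of types. A type meets an independent set at most once, so compatibility implies the *MIS inequalities* $\beta(I)\le1$. They are *sharp at $K$* if every list of $K$ distributions on $\mathcal R$ that satisfies them is compatible.

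Following KP, the rule is *regular at $K$* if $G_K$ is perfect and each of its cliques is contained in a type.

## 3 Testable Implications for Discrete Responses

### 3.1 Sharpness

**Theorem 1.** *For any rule on a finite response set, the following are equivalent.*

- *(a) The MIS inequalities are sharp at every $K$.*
- *(b) The rule is pairwise, and the MIS inequalities are sharp at some $K\ge3$.*
- *(c) The rule is pairwise, and $G_3$ has no odd hole.*
- *(d) The rule is regular at every $K$.*

The implication from (d) to (a) is KP's Theorem 2. The new content is its converse and the reduction to three values. In particular, for a pairwise rule and any fixed $K\ge3$, sharpness at $K$ is equivalent to regularity at $K$.

### 3.2 The missing inequality

Both directions of the proof pass through one configuration.

**Definition 2 (Obstruction).** An *obstruction* in $G_3$ consists of an *apex* $(v,2)$ and a walk

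$$
x_0,\;y_1,\;x_1,\;\dots,\;y_m,\;x_m,\;y_{m+1}
$$

from $x_0=(u,1)$ to $y_{m+1}=(w,3)$, such that:

- (i) $u\to v\to w$;
- (ii) each $x_i$ is at a lower level than its neighbors on the walk;
- (iii) no $x_i$ at level 2 precedes a $y_j$ at level 2;
- (iv) the set $V$ formed by the apex and the vertices of the walk contains no triangle.

**Proposition 1.** *For a pairwise rule, every obstruction gives a valid inequality $\beta(V)\le2$ that is not implied by the MIS inequalities at $K=3$.*

**Proposition 2.** *If a pairwise rule has no obstruction, then $G_K$ is perfect for every $K$.*

### 3.3 Discussion

Theorem 1 yields sharp tests for rules that need not be transitive.

**Corollary 1.** *Consider a pairwise rule and $K\ge3$. Let $L$ be the undirected graph on $\mathcal R$ that joins distinct responses related by $\to$ in at least one direction.*

- *(i) If $\to$ is symmetric, the MIS inequalities are sharp at $K$ if and only if $L$ is chordal.*
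- *(ii) If $L$ is a forest, they are sharp at $K$, whichever links are one-way or two-way.*

Part (ii) includes Example 2. More generally, every comparability graph and every chordal graph is an induced subgraph of some $G_K$ whose rule passes criterion (c). Proposition 2 thus contains the two classes of perfect graphs that KP use to verify regularity analytically.

**Remark 1 (Restrictions that are not rules).** Regularity is not necessary for an arbitrary support restriction. Take five types and five inputs, indexed modulo 5. Input $k$ reveals the type, except that it pools types $k$ and $k+1$. The pooled responses form a five-hole, but the MIS inequalities are sharp.

To see this, take all responses at one input and replace the one revealing type $j$ by its counterpart at another input. This set is independent, so the probability $q_j$ of revealing $j$ is the same at every input that can reveal it. The five revealing responses give $\delta=1-\sum_jq_j\ge0$. Pool $k$ has probability $q_k+q_{k+1}+\delta$. The independent set formed by pool 0, pool 2 and a response revealing type 4 gives $1+\delta\le1$. Hence $q$ generates the data.

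**Remark 2 (Three values are needed).** Every rule is regular at $K=2$, so two values decide nothing. The word "pairwise" cannot be removed from (b) or (c). The binary rule with at most two switches is unrestricted at $K=3$, but at $K=4$ it excludes the clique $(0,1,0,1)$.

## 4 Extensions

### 4.1 Instruments with Arbitrary Ordered Support

Under criterion (c), one family of inequalities serves for every ordered instrument, including a continuum. Each inequality uses at most $|\mathcal R|$ instrument values.

**Corollary 2.** *Let a rule satisfy the conditions of Theorem 1. Let $\mathcal Z$ be a totally ordered set and $(P_z)_{z\in\mathcal Z}$ a family of distributions on $\mathcal R$. There is a process $(R(z))_{z\in\mathcal Z}$ with these marginals, all of whose paths obey the rule, if and only if*

$$
\sum_{r\in A}P_{\tau(r)}(r)\le1
$$

*for every $A\subseteq\mathcal R$ and every $\tau:A\to\mathcal Z$ such that $r\to r'$ implies $\tau(r)\ge\tau(r')$.*

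The corollary concerns the law of the process. It makes no claim about measurability in $z$.

### 4.2 Selection Rules with an Excluded Outcome

Return to Example 4, with finitely many treatments. Let the outcome space $\mathcal Y$ be a Polish space with at least two points, labeled 0 and 1. The independent set inequalities now read $\sum_kP(R\in A_k\mid Z=z_k)\le1$. They apply to all Borel sets $A_k$ such that no type has its response in $A_k$ for two different $k$.

Call a selection rule *monotone* if its types are exactly the weakly increasing sequences for some partial order on the treatments.

**Theorem 2.** *Combine a selection rule on a finite treatment set with the exclusion restriction.*

- *(i) If the rule is monotone, the independent set inequalities are sharp at every $K$, and those comparing neighboring instrument values suffice.*
- *(ii) If the rule is not monotone, the inequalities fail to be sharp at some $K$, already for binary outcomes. If the rule is also pairwise, they fail at every $K\ge3$.*
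- *(iii) Suppose the rule is not monotone and $\mathcal Y$ is infinite. For every $m$ there are a number $K$ and finitely supported data that are incompatible with the model, although their restriction to any $m$ instrument values is compatible.*

Part (i) follows from Kamae, Krengel and O'Brien (1977), and KP prove sharpness for totally ordered treatments. Parts (ii) and (iii) are its converses.

The missing inequality in (ii) is explicit. A pairwise selection rule that is not monotone has treatments $d\to e\to f$, with $e\notin\{d,f\}$, such that $f=d$ or $d\nrightarrow f$. Write $P_k(y,d)=P(Y=y,D=d\mid Z=z_k)$. Then

$$
P_1(0,d)+P_1(1,e)+P_2(0,e)+P_3(1,e)+P_3(1,f)\le2 \tag{4.1}
$$

is valid and does not follow from the MIS inequalities. For $f=d$, this is Bonet's (2001) inequality.

Strengthening monotonicity can therefore destroy sharpness. Suppose there are at least three treatment levels and the instrument raises treatment by at most one level. The MIS inequalities are sharp for the treatments alone, by Corollary 1. They cease to be sharp for $K\ge3$ once an excluded binary outcome is observed.

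## 5 Computation and Inference

A pairwise rule is an $|\mathcal R|\times|\mathcal R|$ table, and $G_3$ has $3|\mathcal R|$ vertices. Odd holes can be detected in polynomial time (Chudnovsky, Scott, Seymour and Spirkl, 2020). Criterion (c) can thus be checked in time polynomial in $|\mathcal R|$, independently of $K$.

An independent set uses each response at most once, so there are at most $(K+1)^{|\mathcal R|}$ MIS inequalities. If the check succeeds, the moment inequality procedures reviewed by KP test exactly the null of compatibility. If it fails and $K\ge3$, some incompatible distributions satisfy every MIS inequality. A test that controls size under the MIS null has power at most its level against them.

## 6 Conclusion

For rules on an ordered instrument with finitely many responses, regularity is exactly the condition under which the MIS inequalities are always sharp. For pairwise rules, three instrument values decide it. Once an excluded outcome is added, only monotone selection meets this condition.

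The results do not cover restrictions that depend on the identity of the input, such as encouragement designs, or inputs that are only partially ordered. Theorem 1 also leaves open general rules on continuous responses.

## Appendix A. Proofs of the Main Results

### A.1 Preliminaries

We use two published results.

- A graph is perfect if and only if it has no odd hole and no odd antihole with at least seven vertices (Chudnovsky et al., 2006).
- In a perfect graph, $\{b\ge0: b(I)\le1\text{ for all independent }I\}$ is the convex hull of the indicator vectors of cliques, including the empty one (Chvátal, 1975).

In Sections A.1–A.5 the rule is pairwise. It is convenient to allow real levels. Let $G$ be the graph on $\mathcal R\times\mathbb R$ with the adjacency of Section 2.1. Every finite induced subgraph of $G$ occurs in some $G_K$, with the order of its levels preserved.

For vertices $x,y$, let $t_x$ denote the level of $x$, and write $x\to y$ if their responses are so related. We call this an *arrow*. If $t_x<t_y$, then $x\to y$ holds exactly when $x$ and $y$ are adjacent. If $t_x\ge t_y$, an arrow $x\to y$ has no effect on the graph.

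Orient each edge upward. A vertex of a hole is a *source*, a *sink* or a *transit* according as it has two outgoing edges, two incoming edges, or one of each. The *net length* of a traversed cycle is the number of edges traversed upward minus the number traversed downward. A hole is *balanced* if its net length is zero. Odd holes are unbalanced, and every unbalanced hole has a transit.

Reversing all arrows and the order of the levels maps obstructions to obstructions, with the walk read backward. We call this symmetry *reversal*.

### A.2 Proof of Proposition 1

A type is a triangle of $G_3$, so it contains at most two vertices of $V$. Hence $\beta(V)\le2$ is valid. Equality holds for some type, because every edge extends to a type.

Suppose the MIS inequalities imply $\beta(V)\le2$. By linear programming duality there are $\lambda_I,\mu_x\ge0$ with

$$
2-b(V)=\sum_I\lambda_I\bigl(1-b(I)\bigr)+\sum_x\mu_xb_x \tag{A.1}
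$$

for every vector $b$ whose entries sum to one at each level.

Evaluate (A.1) at the indicator of $\{(u,1),(v,2),(w,3)\}$. The left side is $-1$, so some $I$ with $\lambda_I>0$ contains two of these vertices. The apex is adjacent to the other two, so $I$ contains $(u,1)$ and $(w,3)$.

Now evaluate (A.1) at a type with two vertices in $V$. The left side is zero and all terms on the right are nonnegative. So $I$ meets every such type.

Let $\ell_i$ be the highest level among $x_0,\dots,x_i$. We claim that $I$ contains the response of $x_i$ at some level at most $\ell_i$. This holds for $i=0$.

For $1\le i\le m$, conditions (ii) and (iii) place $y_i$ above level $\ell_i$. Consider the type that has the response of $x_i$ at levels up to $\ell_i$, and that of $y_i$ above. It contains $x_i$ and $y_i$, so it meets $I$. By induction, $I$ contains the response of $x_{i-1}$ at a level at most $\ell_i$. Since $x_{i-1}\to y_i$, the set $I$ cannot meet the upper part of the type. It therefore meets the lower part, which proves the claim.

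For $i=m$, we obtain a vertex of $I$ below level 3 with an arrow to $w$. It is adjacent to $(w,3)\in I$, a contradiction. ∎

### A.3 Local Consequences of Having No Obstruction

For $u\nrightarrow w$, put $M(u,w)=\{v:u\to v\to w\}$.

**Lemma 1.** *Suppose there is no obstruction.*

*(a) If $u\nrightarrow w$, $v\in M(u,w)$ and $u\to f\leftarrow g\to w$, then*

$$
\text{(L1) } g\to v\text{ or }v\to f;\qquad
\text{(L2) } u\to g\text{ or }v\to f;\qquad
\text{(L3) } g\to v\text{ or }f\to w.
$$

*(b) If $a\to b\to c\to d$ and $a\to d$, then $a\to c$ or $b\to d$. In particular, every four-hole is balanced.*

*(c) Any two elements of $M(u,w)$ are joined by an arrow in at least one direction.*

*(d) If $a,a',b,b'\in M(u,w)$, $a\nrightarrow a'$ and $b\nrightarrow b'$, then $a\nrightarrow b'$ or $b\nrightarrow a'$.*

When applying part (a), we list its arguments as $(u,v,w;f,g)$.

*Proof.* (a) Take the apex $(v,2)$. If (L1) fails, use the walk $(u,1),(f,3),(g,1),(w,3)$. If (L2) fails, use $(u,1),(f,3),(g,2),(w,3)$. If (L3) fails, use $(u,1),(f,2),(g,1),(w,3)$. In each case the only candidate triangle is $(u,1),(v,2),(w,3)$, and $u\nrightarrow w$. So each walk gives an obstruction.

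(b) If $a\nrightarrow c$, apply (L2) to $(a,b,c;d,c)$. An unbalanced four-hole consists of edges $a\to b\to c\to d$ and $a\to d$ with $a\nrightarrow c$ and $b\nrightarrow d$, so none exists.

(c) Apply (L1) with $f=g\in M(u,w)$.

(d) Suppose $a\to b'$ and $b\to a'$. By (c) and symmetry, assume $a\to b$. If $a'\to b'$, then (b) applied to $a,b,a',b'$ gives $a\to a'$ or $b\to b'$, which is false. So $a'\nrightarrow b'$. By (c), $b'\to a'$ and $a'\to a$. Now (b) applied to $a',a,b',a'$ gives $a'\to b'$ or $a\to a'$, a contradiction. ∎

### A.4 Holes

The next lemma holds for every reflexive relation.

**Lemma 2.** *If $G$ has an unbalanced hole, it has one whose vertices are at distinct levels.*

*Proof.* Among the shortest unbalanced holes, choose $H$ with the largest number of distinct levels. Traverse it so that its net length $\nu$ is positive. Write $x^-,x^{--}$ for the vertices one and two steps before $x$, and $x^+,x^{++}$ for those after it.

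Suppose the set $X$ of vertices of $H$ at some level has at least two elements. Take $x\in X$ and lower it slightly. The only change is that $x$ becomes adjacent to each $z\in X\setminus\{x\}$ with $x\to z$. By the choice of $H$, there is at least one such $z$.

These chords cut $H$ into shorter induced cycles whose net lengths sum to $\nu$. Those that are holes are balanced. Since $X$ is independent in $H$, the only possible triangles are $x^{--},x^-,x$ and $x,x^+,x^{++}$. In either triangle, the two edges of $H$ cancel. The chord contributes $+1$ in the first and $-1$ in the second.

It follows that $\nu=1$ and $x^{--}\in X$. Thus $H$ has odd length, and $X$ is closed under moving back two steps. Then $X$ contains every vertex of $H$, which is impossible. ∎

**Lemma 3.** *If there is no obstruction, then a hole with at least five vertices, all at distinct levels, has no transit.*

*Proof.* Let $H$ be a shortest counterexample. Let $\prec$ be the smallest strict partial order on its vertices such that $x\prec y$ whenever $t_x<t_y$ and an arrow joins $x$ and $y$ in either direction. Reassigning the levels according to any linear extension of $\prec$ leaves the oriented hole unchanged.

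Call $(x,y)$ *critical* if $y$ covers $x$ in $\prec$ and they are not adjacent in $H$. Then $y\to x$. Choose a linear extension in which $x$ and $y$ are consecutive, and exchange them. This adds exactly one chord, $y\to x$.

Each of the two paths of $H$ between $y$ and $x$, called the *sides*, forms a shorter induced cycle with this chord. That cycle is a triangle, a balanced four-hole, or a longer hole with no transit. Because $y$ covers $x$, neither side is a directed path. Each side therefore has one of five forms:

| Form | Edges from $y$ to $x$ |
|---|---|
| Z | $y\to\cdot\leftarrow\cdot\to\cdots\to x$, alternating throughout |
| U1 | $y\to e\leftarrow x$ |
| U2 | $y\to c\to d\leftarrow x$ |
| D1 | $y\leftarrow a\to x$ |
| D2 | $y\leftarrow a\to p\to x$ |

Reversal exchanges the U forms with the D forms.

**Step 1: Exactly one side of each critical pair has form Z.** If both did, $H$ would have no transit. Suppose neither does. Since $H$ has at least five vertices, we may assume by reversal that one side is $y\to c\to d\leftarrow x$.

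Then $t_x<t_y<t_c<t_d$, and so $x\nrightarrow y$, $x\nrightarrow c$ and $y\nrightarrow d$. Both $x$ and $c$ belong to $M(y,d)$, so $c\to x$ by Lemma 1(c). We consider the four forms of the other side. Throughout, a lower vertex has no arrow to a higher vertex that is not its neighbor in $H$.

*Form U1.* Applying (L1) and (L3) to $(y,c,d;e,x)$ gives $c\to e$ and $e\to d$. Neither pair is adjacent in $H$, so $t_d<t_e<t_c$. This is a contradiction.

*Form D1.* Here $a\nrightarrow c$ and $a\nrightarrow d$. Applying (L3) to $(a,y,c;x,c)$ gives $c\to y$. Then (L2) applied to $(a,x,d;y,c)$ gives $a\to c$ or $x\to y$. Both are false.

*Form D2.* Here $a\nrightarrow x$, $a\nrightarrow c$, $p\nrightarrow y$ and $p\nrightarrow c$. If $c\to y$, then (L2) fails for $(a,p,x;y,c)$. So $c\nrightarrow y$. Take the apex $(y,2)$ and the walk

$$
(a,1),(p,2),(p,1),(x,2),(c,1),(c,3).
$$

Among these vertices, the only level-2 neighbor of $(c,3)$ is the apex, whose only level-1 neighbor is $(a,1)$. Since $a\nrightarrow c$, this is an obstruction.

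*Form U2.* Write the other side as $y\to c'\to d'\leftarrow x$. By symmetry, assume $t_c<t_{c'}$. Then $c\nrightarrow c'$, $c\nrightarrow d'$, $x\nrightarrow c'$ and $y\nrightarrow d'$. Take the apex $(c',2)$ and the walk

$$
(y,1),(c,j),(c,1),(d,j),(x,1),(d',3).
$$

The only level-1 neighbor of the apex is $(y,1)$.

If $c'\to d$, then $t_d<t_{c'}<t_{d'}$, so $d\nrightarrow d'$. With $j=2$, the apex is the only level-2 neighbor of $(d',3)$, and we have an obstruction.

If $c'\nrightarrow d$, then also $c'\nrightarrow c$, since otherwise (L1) fails for $(c',c,d;d',x)$. With $j=3$, the only level-3 neighbor of the apex is $(d',3)$, and we again have an obstruction.

**Step 2: Choice of a transit.** After a reversal if necessary, there is a transit $v$ with two properties.

- (P1) Every transit $x\succ v$ has its in-neighbor $\succeq v$, and every transit $x\prec v$ has its out-neighbor $\preceq v$.
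- (P2) The set $\{x:x\succeq v\}$ is connected in $H$.

If there is no critical pair, then $x\prec y$ means that $H$ has a directed path from $x$ to $y$. Any transit then has both properties.

Otherwise, by Step 1 and reversal, some critical pair $(x,y)$ has one side of form Z and one of form U1 or U2. Put $v=x$, which is a transit. The only other possible transit is $c$, in form U2, and its in-neighbor is $y\succ v$. This gives (P1).

For (P2), consider a covering pair $x'\prec y'$ with $x'\succeq v$. It suffices to connect $x'$ to $y'$ within $\{z:z\succeq x'\}$. This is immediate if the pair is an edge, or is critical with a side of form U1 or U2.

In the remaining case, its sides have forms Z and D1, or Z and D2. Then $y'$ is a transit above $v$, so $y'=c$ and $H$ has two transits. The side must have form D2, with $p=v$ and with $a$ equal to the in-neighbor $y$ of $c$. This gives $y\prec v$, a contradiction.

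**Step 3: Folding onto three levels.** Let $u$ and $w$ be the in-neighbor and out-neighbor of $v$. We make copies of the other vertices, keeping their responses.

- If $x\ne v$ is not a sink, its *out-copy* is placed at level 2 if $x\succ v$, and at level 1 otherwise.
- If $x\ne v$ is not a source, its *in-copy* is placed at level 2 if $x\prec v$, and at level 3 otherwise.

Follow $H-v$ from $u$ to $w$. Replace each edge $x\to y$ by the pair formed by the out-copy of $x$ and the in-copy of $y$, and join the two copies of each transit. This gives an alternating sequence of out-copies and in-copies, from the out-copy of $u$ to the in-copy of $w$. These two copies are at levels 1 and 3.

Two consecutive copies cannot both be at level 2, since that would give $v\prec x\preceq y\prec v$. So the sequence is a walk in $G_3$. With a copy of $v$ at level 2 as apex, it satisfies (i) and (ii) of Definition 2.

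By (P2), the vertices $x\succ v$ form a final segment of the path from $u$ to $w$. This gives (iii).

It remains to prove (iv). Suppose $s$ has its out-copy at level 1 and $s\to x$, where $x=v$ or $x$ has its out-copy at level 2. The arrow makes $s$ and $x$ comparable. Since $x\succeq v$ and $s\not\succeq v$, we have $s\prec x$, so $s\to x$ is an edge of $H$. As $x$ is not a sink, it is a transit. Now (P1) forces $x=v$ and $s=u$.

Thus out-copies at level 2 have no neighbors at level 1, and the apex has only the copy of $u$. Symmetrically, in-copies at level 2 have no neighbors at level 3, and the apex has only the copy of $w$. Since $u\nrightarrow w$, there is no triangle. We have constructed an obstruction, a contradiction. ∎

### A.5 Antiholes

**Lemma 4.** *If there is no obstruction, $G$ has no odd antihole with $n\ge7$ vertices.*

*Proof.* Arrange the vertices of such an antihole cyclically, so that exactly the consecutive pairs are nonadjacent. Call these pairs *gaps*. Two nonconsecutive vertices are at different levels, with an arrow from the lower to the higher.

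The *far path* of a gap consists of the $n-4$ vertices adjacent to both of its ends. A vertex is *inside* a gap if its level lies strictly between the levels of the two ends.

If one vertex of the far path is inside the gap, then all are. Otherwise, two consecutive vertices of the far path, one inside and one outside, would form an unbalanced four-hole with the gap. Call a gap *outer* if its far path is inside it.

Suppose no gap is outer. If one gap lies in the far path of another, their level intervals are then disjoint. By connectedness, each gap lies entirely below or entirely above its far path. Two gaps $(n-1)/2$ steps apart lie in each other's far paths, so they are of opposite kinds. Taking this step $n$ times returns to the starting gap after an odd number of changes, a contradiction.

So let $\{u,w\}$ be outer, with $t_u<t_w$. Label the cycle

$$
u,\;p_0,\;p_1,\dots,p_k,\;p_{k+1},\;w,\qquad k=n-4.
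$$

Here $k\ge3$ is odd, $u\nrightarrow w$, and $p_1,\dots,p_k\in M(u,w)$.

Consider a consecutive stretch of the $p_i$ with responses in $M(u,w)$. Call an interior vertex a *valley* if neither of its two cyclic neighbors is lower, and a *peak* if neither is higher. These neighbors are at different levels, so no vertex is both.

Every interior vertex is one or the other. Otherwise there would be consecutive $a,b,c$ with $a\nrightarrow b$, $b\nrightarrow c$ and $a\to c$, contrary to Lemma 1(d).

Moreover, valleys and peaks alternate. Two consecutive valleys $a,b$ would be at the same level, and their other neighbors $a',b'$ would be higher. Then $a\nrightarrow a'$, $b\nrightarrow b'$, $a\to b'$ and $b\to a'$, again contrary to Lemma 1(d). Peaks are symmetric.

Since $k$ is odd, $p_2$ and $p_{k-1}$ are of the same kind. By reversal, assume that $p_{k-1}$ is a valley. Write

$$
r=p_{k-2},\qquad s=p_{k-1},\qquad q=p_k,\qquad y=p_{k+1}.
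$$

Then $t_s\le t_r$ and $t_s\le t_q$, and $s\nrightarrow v$ for some $v\in\{r,q\}$. Also $t_y\ne t_s$ and $t_r\ne t_q$. There are three cases.

*Case 1: $t_y>t_s$.* We have $u\to y\leftarrow s\to w$. Applying (L3) to $(u,v,w;y,s)$ gives $y\to w$. As $y$ and $w$ are nonadjacent, $t_y\ge t_w>t_q$. Thus the stretch extends to $y\in M(u,w)$, and $q$ is a valley next to the valley $s$. This is a contradiction.

*Case 2: $t_y<t_s$ and $t_r>t_q$.* Here $y\nrightarrow w$, $y\nrightarrow q$ and $s\nrightarrow r$, while $y\to s\to w$ and $y\to r\leftarrow q\to w$. So (L2) fails for $(y,s,w;r,q)$.

*Case 3: $t_y<t_s$ and $t_r<t_q$.* Here $y\nrightarrow q$ and $s\nrightarrow q$. The vertex $r$ is inside the gap $\{y,q\}$ and belongs to its far path. That gap is therefore outer, and $u,p_0,p_1\in M(y,q)$.

Put $(x,v')=(u,p_0)$ if $t_{p_0}>t_u$, and $(x,v')=(p_0,p_1)$ otherwise. In both cases $x\nrightarrow v'$ and $t_x\le t_u<t_s$. Hence $y\to s\leftarrow x\to q$, and (L3) fails for $(y,v',q;s,x)$. ∎

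### A.6 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* If $G$ had an unbalanced hole, Lemma 2 would give one with distinct levels. That hole has a transit, so it has four vertices by Lemma 3. This contradicts Lemma 1(b). Hence $G$ has no odd hole. Lemma 4 and the strong perfect graph theorem complete the proof. ∎

*Proof of Theorem 1.* **(d) implies (a).** By Chvátal's theorem, a vector satisfying the MIS inequalities is a mixture of cliques. Its entries sum to one at each level, so every clique in the mixture has $K$ vertices. By regularity, these cliques are types.

**(a) implies (b).** If $r_i\to r_j$ for all $i<j$, the point masses at $r_1,\dots,r_K$ satisfy the MIS inequalities. Sharpness makes $(r_1,\dots,r_K)$ a type. So the rule is pairwise.

**(b) implies that there is no obstruction.** Take three distributions satisfying the MIS inequalities, and repeat the third to obtain $K$ distributions. By reflexivity, an independent set of $G_K$ uses each response at most once. Moving its vertices at levels $3,\dots,K$ to level 3 gives an independent set of $G_3$ with the same probability.

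The $K$ distributions therefore satisfy the MIS inequalities and are compatible. Deleting the repeated inputs shows that the original three are compatible. So sharpness holds at $K=3$, and Proposition 1 rules out obstructions.

**(c) implies that there is no obstruction.** The apex closes the walk of an obstruction into a closed walk of odd length. A shortest odd cycle in $V$ is induced and is not a triangle, so it is an odd hole.

**A pairwise rule with no obstruction satisfies (d).** Each $G_K$ is perfect by Proposition 2. Each clique extends to a type by repeating its entries.

Finally, (d) implies (c), because a perfect graph has no odd hole and (d) makes every $K$-clique a type. ∎

## Appendix B. Extensions and Applications

### B.1 Proof of Corollary 1

(i) Suppose $L$ has a hole with consecutive vertices $w,v,u,c_1,\dots,c_j$, where $j\ge1$. The apex $(v,2)$ and the walk

$$
(u,1),(c_1,3),(c_1,1),\dots,(c_j,3),(c_j,1),(w,3)
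$$

form an obstruction, so sharpness fails.

Conversely, suppose $G_3$ has an odd hole. Lemma 2 gives a hole with distinct levels. By symmetry of $\to$, two of its vertices are adjacent exactly when their responses are equal or joined in $L$. Equal responses would give equal closed neighborhoods, which a hole does not allow. Its responses therefore form a hole in $L$.

(ii) If $G_3$ has an odd hole, take an unbalanced hole with distinct levels. Vertices with the same response are adjacent, so each response occurs once, or twice consecutively. A transit and its two neighbors have three different responses. Merging the repeated responses therefore gives a cycle in $L$, a contradiction. ∎

### B.2 Proof of Corollary 2

The sets $\{(r,\tau(r)):r\in A\}$ are exactly the independent sets. This proves necessity and, by Theorem 1, sufficiency on each finite subset of $\mathcal Z$.

The set $\Omega\subseteq\mathcal R^{\mathcal Z}$ of paths obeying the rule is compact. Each finite type extends to a step path in $\Omega$. So for each finite $F\subseteq\mathcal Z$, the Radon probability measures on $\Omega$ with the required marginals on $F$ form a nonempty, weakly closed set. These sets have the finite intersection property, and compactness gives a common element. ∎

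### B.3 Proof of Theorem 2

**Part (i).** Define $(y,d)\sqsubseteq(y',d')$ if $d<d'$ or $(y,d)=(y',d')$. This is a closed partial order, and the types are its increasing sequences. For every closed increasing set $U$, the inequality

$$
P(R\in U\mid Z=z_k)+P(R\notin U\mid Z=z_{k+1})\le1
$$

is an independent set inequality. For a closed partial order on a Polish space, these inequalities give an ordered coupling of each neighboring pair of distributions (Kamae, Krengel and O'Brien, 1977, Theorem 1). Gluing the couplings along $k$ gives a distribution on types.

**Part (ii).** If the selection rule is not pairwise, take a point mass on a clique that is not a type, with a constant outcome.

Otherwise, take $d,e,f$ as in (4.1). The five vertices in (4.1) form a hole, so the inequality is valid. Give probability $1/2$ to each of them and to the response $(1,e)$ at $z_2$. The left side of (4.1) is then $5/2$.

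The nonadjacent pairs among these six vertices form a five-cycle with one pendant edge. No three of the vertices are independent, so all MIS inequalities hold. For $K>3$, repeat the last distribution as in Section A.6.

**Part (iii).** Let $\to$ be the relation of the selection rule, and let $m\ge2$. The following four cases cover all rules that are not monotone.

*Case 1: Two distinct treatments $d,e$ can occur in any sequence.* Put $n=m+1$, and identify $2^n$ outcome values with $\{0,1\}^n$. We use $n+2$ inputs.

At one input, everyone takes $d$ and the outcome is uniform on vectors of even parity. At another, everyone takes $e$ and the outcome is uniform on vectors of odd parity.

At the remaining inputs $i=1,\dots,n$, half of the units take $d$, with outcomes uniform on even vectors with $y_i=0$. The other half take $e$, with outcomes uniform on odd vectors with $y_i=1$.

In a compatible population, input $i$ forces $Y(e)_i=1$ whenever $Y(d)_i=1$. Both events have probability $1/2$, so $Y(d)_i=Y(e)_i$ almost surely. This holds for every $i$, contrary to the parities.

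Any $m$ inputs omit some $j\in\{1,\dots,n\}$. Let $Y(d)$ be uniform on even vectors, and obtain $Y(e)$ by flipping coordinate $j$. At input $i\ne j$, let a unit take $e$ exactly when $Y(d)_i=1$. This generates the data at all inputs other than $j$.

*Case 2: $d\to e\to d$ for distinct $d,e$, but not every sequence of these treatments is a type.* Types that use only $d$ and $e$ then have at most $s$ switches, for some finite $s$. Use only these treatments and a constant outcome, with

$$
P(D=e\mid Z=z_k)=\frac12+\frac{(-1)^k}{4m}.
$$

Any generating population has at least $(K-1)/(2m)$ switches on average, which exceeds $s$ for large $K$.

On $m$ inputs, the changes in probability total at most $(m-1)/(2m)$ in absolute value. This is less than the initial share of either treatment. Each change can therefore be made by units that have not switched before.

*Case 3: $\to$ is antisymmetric but not transitive.* Choose $d_1\to d_2\to d_3$ with $d_1\nrightarrow d_3$, and put $n=3$.

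*Case 4: $\to$ is a partial order, but the rule is not pairwise.* Choose a strictly increasing sequence $d_1,\dots,d_n$ that is not a type. Necessarily $n\ge3$.

Cases 3 and 4 share a construction. Index the inputs by $t=0,\dots,T$, and let $\epsilon_t=1$ for odd $t$ and $\epsilon_t=0$ for even $t$. Assign the following masses, to be normalized by their constant total:

| Response | Mass at input $t$ |
|---|---|
| $(0,d_1)$ | $T-t$ |
| $(0,d_i)$, $1<i<n$ | $m+\epsilon_t$ |
| $(1,d_i)$, $1<i<n$ | $B-\epsilon_t$ |
| $(0,d_n)$ | $t$ |

Take $B=T+1$ in Case 3 and $B=m+1$ in Case 4.

We first generate the data at any $m$ inputs, using units that switch at most once. Consider two successive selected inputs whose indices differ by $g\ge1$. In Case 3, move mass $g$ along each of the two links $d_i\to d_{i+1}$. In Case 4, move mass 1 along each link, and mass $g-1$ directly from $d_1$ to $d_n$.

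At each intermediate treatment, equal masses of at least 1 enter and leave. If its mass at outcome 0 must rise, give outcome 0 to entrants of mass 1. If it must fall, remove mass 1 with outcome 0. All other entrants and leavers have outcome 1.

The leavers can always be drawn from units that have not yet switched. At each intermediate treatment, their total mass is at most $m-1$ at outcome 0 and at most $B-1$ at outcome 1. So the selected inputs are compatible.

The full data are incompatible in Case 3 when $T\ge2m+2$. A unit that leaves the response $(0,d_2)$ must go to $d_3$ and cannot return. It cannot have started at $d_1$, at $d_3$ or at $(1,d_2)$, so it started at $(0,d_2)$. The total mass of such units is at most $m$. But the mass of this response falls by 1 at $\lfloor T/2\rfloor>m$ steps.

In Case 4, at every step, one of the two responses of each intermediate treatment gains mass 1. By exclusion, this mass enters from another treatment, and no unit enters a treatment twice. Each of the $n$ treatments is therefore visited by mass at least $T$.

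The total population is $T+C$, where $C=(n-2)(2m+1)$, and no unit visits all $n$ treatments. Compatibility would require $nT\le(n-1)(T+C)$, which fails for large $T$. ∎
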